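# Linear sample compression for a decoder with its own unlabeled data

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the PAC-MDL game of Blum and Langford, Alice describes labels to Bob, who holds the same unlabeled examples as she does. We study the game in which Bob holds only an *independent* unlabeled sample from the same distribution. For every binary class of VC dimension $d$, an ordered list of $O(d)$ of Alice's examples and $O(d)$ bits let Bob find, with high probability, a concept of error at most $\epsilon$. The size of the message does not depend on $\epsilon$, and both samples have size polynomial in $d/\epsilon$. The linear bound of the sample compression conjecture therefore holds in this model, while the best bounds known without unlabeled data are quadratic. We also give classes for which $\Omega(d)$ examples must be sent, whatever finite budget of bits accompanies them.

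> *The road is long by precepts, short and sure by examples.*
> –Seneca

## 1 Introduction

A classifier with a short description generalizes. Blum and Langford [5] turned this principle into a communication game. Alice and Bob see the same $m$ unlabeled examples, Alice also sees labels, and she sends a string from which Bob can label the data. If the labels come from a class of VC dimension $d$, then $O(d\log m)$ bits suffice: Bob lists the possible labelings and Alice names one.

As Blum and Langford observe, such a name is tied to the data used to build the list. On another sample, the 57th linear separator may be a completely different classifier. This is why their bound is transductive.

What must Alice send if her message is to keep its meaning on data she has never seen?

We answer this question up to a constant factor, in the worst case over classes of dimension $d$. Bob is given his own unlabeled sample, and Alice may include some of her examples in the message.

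1. For every class, an ordered list of $O(d)$ examples and $O(d)$ bits suffice for any accuracy, with samples of polynomial size (Theorem 1). Bob's output belongs to the class.
2. For some classes, $\Omega(d)$ examples are necessary under any finite budget of bits (Theorem 7). In particular, there is a class of dimension at most two on which bits alone do no better than guessing.

### 1.1 Viewing compression schemes by what Bob knows

The game lies between two familiar ones. At one end, the players share their unlabeled data, or both know its distribution exactly. They can then agree on a finite cover of the class, and bits are enough [3, 5, 15].

At the other end, Bob has no data. This is the sample compression of Littlestone and Warmuth [16]. Boosting [9] gives messages of $O(d\log(1/\epsilon))$ examples for error $\epsilon$. The sample compression conjecture [8] asks for exact reconstruction of a sample from a message of size $O(d)$. Moran and Yehudayoff [19] gave the first bound depending on $d$ alone, $2^{O(d)}$. Cai et al. [6] recently obtained $O(d^2\log^2 d)$, and a preprint of Huang and Lu [13] gives a quadratic bound. Two natural routes to a linear bound are closed, since recursive teaching and stable compression can both require $\Omega(d^2)$ examples [4].

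Our first result shows that a linear bound becomes attainable once Bob can draw unlabeled data. The second shows that this data does not make the examples in the message dispensable.

Compression between players whose priors differ slightly is studied in [12, 14]. There the players' beliefs are close as distributions. Here their samples may be disjoint.

### 1.2 Obtaining a linear bound

Boosting pays $O(d)$ examples each time it reduces the error by a constant factor. We want the payments at all scales of error to total $O(d)$.

The main idea is to use some examples for a purpose other than showing their labels. Alice sends points that are approximately *shattered by concepts very close to the target*. For a threshold function, these could be points next to the threshold. Bob then searches among families of concepts that approximately shatter those points. His unlabeled data lets him find the family nearest to his current guess.

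At each scale there are two possibilities. If the nearby families all make about the same predictions, Bob improves his guess for free. If it takes $k$ labeled examples to choose among them, then about $k$ further points can be approximately shattered. A class of dimension $d$ approximately shatters only $O(d)$ points, so the total cost is $O(d)$.

The step that enlarges a shattered set is an averaged form of the gluing in Pajor's proof of Sauer's lemma [20]. Decoding from a shattered set that cannot be enlarged goes back to the scheme for maximum classes in [8]. The recursive vote among predictors with nearly disjoint errors follows Schapire [21], Simon [22] and Hanneke [11].

## 2 The setup

Let $H$ be a class of functions from $X$ to $\{-1,+1\}$, of VC dimension $d\ge1$. We take $X$ and $H$ countable to avoid questions of measurability, and break ties by fixed enumerations. For a distribution $Q$ on $X$, write
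$$\rho_Q(f,g)=\Pr_{x\sim Q}(f(x)\ne g(x)).$$
For a list $U$ of points, $\rho_U$ refers to the uniform distribution on its entries.

A distribution $D$ and a target $c\in H$ are unknown to both players. Alice receives $S\sim D^m$, labeled by $c$. Bob receives an independent unlabeled sample $U\sim D^n$. A *message of size $k$* is an ordered list of at most $k$ of Alice's labeled examples, with repeats allowed, together with at most $k$ bits. Bob must produce a hypothesis from the message and $U$. We place no limit on computation.

We use three standard facts, in which $C_0$ is an absolute constant. For the first two, see [7].

**(F1)** For any points $b_1,\dots,b_k$, not necessarily distinct, and uniform $\tau\in\{-1,+1\}^k$,
$$E_\tau\max_{h\in H}\sum_i\tau_ih(b_i)\le C_0\sqrt{dk}.$$

**(F2)** Fix any function $g:X\to\{-1,+1\}$. If $U$ consists of at least $C_0(d+\ln(1/\beta))/\eta^2$ independent draws from $Q$, then with probability at least $1-\beta$,
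$$\forall h\in H:\quad |\rho_U(h,g)-\rho_Q(h,g)|\le\eta .$$

**(F3)** (McDiarmid [18]) Suppose that $V$ is a function of at most $m$ independent variables, and that changing one variable changes $V$ by at most $a$. Then $\Pr(V\le EV-t)\le\exp(-2t^2/(ma^2))$.

## 3 Realizable case

**Theorem 1** *(Linear compression) There is an absolute constant $C$ with the following property. For every class $H$ of VC dimension $d$ and all $\epsilon,\delta\in(0,1/2)$, there are sample sizes*
$$m=O\!\left(d^3\epsilon^{-4.2}\log\frac d{\epsilon\delta}\right),\qquad n=O\!\left(d\,\epsilon^{-2.1}\log\frac1\delta\right)$$
*and deterministic strategies for Alice and Bob, using a message of size $Cd$, such that Bob outputs $h\in H$ and*
$$\forall D\ \ \forall c\in H:\qquad \Pr_{S\sim D^m,\ U\sim D^n}\big(\rho_D(h,c)\le\epsilon\big)\ge1-\delta .$$

Higher accuracy thus costs the players more data, but no more communication.

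We derive this from the following statement, proved in Section 4. It covers the case in which Alice knows the distribution from which Bob draws.

**Theorem 2** *(Known distribution) For every $\epsilon\in(0,1)$ there are $N=O(d\epsilon^{-2.1})$ and a map $\mathrm{Dec}$, from a message and $N$ unlabeled points to $H$, with the following property. For every finitely supported $Q$ and every $c\in H$, some message $\sigma$ of size $Cd$, whose examples lie in the support of $Q$ and are labeled by $c$, satisfies*
$$\Pr_{U\sim Q^N}\big(\rho_Q(\mathrm{Dec}(\sigma,U),c)>3\epsilon\big)\le 0.02 .$$

*Proof of Theorem 1.* We obtain error $34\epsilon$, which suffices after rescaling $\epsilon$. Let $k=Cd$ and let $Q$ be the empirical distribution of $S$. The guarantee of Theorem 2 involves $c$ only through its values on $S$. Alice can therefore find a suitable $\sigma$ by exhaustive search, and she sends it.

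We must show that $\sigma$ still works when Bob draws from $D$. For any message, define
$$F(\sigma,U)=I\big(\rho_D(\mathrm{Dec}(\sigma,U),c)>4\epsilon\big),$$
$$V(\sigma)=E_{U\sim Q^N}F(\sigma,U),\qquad p(\sigma)=E_{U\sim D^N}F(\sigma,U).$$
By (F2), with probability at least $1-\delta/4$ we have $|\rho_Q(h,c)-\rho_D(h,c)|\le\epsilon$ for all $h\in H$. Alice's message then has $V(\sigma)\le0.02$.

A message is specified by a list of at most $k$ positions in $S$ and a string of at most $k$ bits. There are at most $(m+1)^k2^{k+1}$ such specifications. Fix one, and condition on the examples in its positions. This fixes $\sigma$.

A draw from $Q^N$ is a list of $N$ random positions in $S$. Except with probability $(N^2+Nk)/m\le0.04$, these positions are distinct and avoid the conditioned ones. Hence $EV(\sigma)\ge p(\sigma)-0.04$. Changing one unconditioned example changes $V(\sigma)$ by at most $N/m$, so (F3) gives
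$$\Pr\big(V(\sigma)\le p(\sigma)-0.08\big)\le\exp(-0.0032\,m/N^2).$$
For the stated $m$, the sum of this bound over all specifications is at most $\delta/4$. Thus, with probability at least $1-\delta/2$, Alice's message has $p(\sigma)\le0.1$.

Bob runs $\mathrm{Dec}$ on $r=O(\log(1/\delta))$ disjoint parts of his sample. By Hoeffding's inequality, with probability at least $1-\delta/4$, at least $3r/4$ of the outputs have error at most $4\epsilon$. Wherever the majority vote $g$ of all the outputs is wrong, at least $r/4$ of these accurate outputs are wrong. So $\rho_D(g,c)\le16\epsilon$.

Finally, Bob returns the $h\in H$ nearest to $g$ on a last part of his sample. By (F2), with probability at least $1-\delta/4$ we have $\rho_D(h,g)\le\rho_D(c,g)+2\epsilon$. Then $\rho_D(h,c)\le34\epsilon$. □

### 3.1 The agnostic case

Most of Alice's data can be unlabeled, and the labels need not come from $H$.

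**Corollary 3** *Let the examples come from any distribution on $X\times\{-1,+1\}$. Give Alice $O((d+\log(1/\delta))/\epsilon^2)$ labeled examples, and give the players independent unlabeled samples of the sizes in Theorem 1. If Alice may label her unlabeled points herself, then with probability at least $1-\delta$ a message of size $Cd$ lets Bob output $h\in H$ whose error is within $\epsilon$ of the infimum over $H$.*

*Proof.* Alice minimizes the empirical error on her labeled examples. By uniform convergence, the result $c$ has excess error at most $\epsilon/2$ with probability at least $1-\delta/2$. It is independent of both unlabeled samples. Apply Theorem 1 to $c$ with parameters $\epsilon/2$ and $\delta/2$. □

## 4 The known distribution case

We now prove Theorem 2. Set
$$\Lambda=10^7,\qquad\gamma=40/\Lambda^2,\qquad R_j=\Lambda^{-j},$$
and let $J$ be the least integer with $R_J\le\epsilon$. We have not tried to optimize these constants.

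**Definition 4** *(Cubes) Let $B=(b_1,\dots,b_k)$ be a list of points. A $B$-cube is a family $P=(h_\tau)$ of members of $H$, indexed by $\tau\in\{-1,+1\}^k$, such that*
$$E_\tau\sum_i\tau_ih_\tau(b_i)\ge\gamma k .$$
*Its mean is $\bar P(x)=E_\tau h_\tau(x)$. Its vote is $v_P(x)=\mathrm{sign}\,\bar P(x)$, where $\mathrm{sign}\,0=+1$. Its distance from a function $g$ is*
$$\rho_Q(P,g)=E_\tau\,\rho_Q(h_\tau,g)=E_{x\sim Q}\,\frac{1-g(x)\bar P(x)}2 .$$

A cube need only correlate slightly with random labels on $B$. When $B$ is empty, a cube is a single concept. By (F1),
$$\text{a $B$-cube exists only if }|B|\le C_0^2d/\gamma^2. \tag{1}$$
If the vote disagrees with $g$ at a point, then at least half of the family does. So for every distribution $q$,
$$\rho_q(v_P,g)\le2\rho_q(P,g). \tag{2}$$

We say that $P$ *fits* a list $Z$ of examples labeled by $c$ if $Z$ is empty or $\rho_Z(P,c)\le2\gamma$. Bob can check this from the labels in $Z$.

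### 4.1 Bob's decoder

A message describes a *program*, which is a sequence of at most $J$ *steps*. A step $(B;Z_1,\dots,Z_5)$ consists of a list of points and five labeled lists. Let $n_0=O(d/\epsilon^2)$ be the sample size in (F2) for $\eta=\epsilon/2$ and $\beta=0.01$.

The empty program returns the constant function $+1$. To run a program whose last step is $(B;Z_1,\dots,Z_5)$, Bob performs five *trials* on disjoint parts of his data. Trial $t$ is as follows.

1. Run the program without its last step, obtaining a function $g$.
2. Take $n_0$ fresh points $U'$.
3. Among the $B$-cubes that fit $Z_t$, choose $P$ minimizing $\rho_{U'}(P,g)$, and set $v_t=v_P$. If no cube fits, set $v_t=+1$.

The program returns the pointwise majority of $v_1,\dots,v_5$. The minimum in item 3 exists because the objective takes finitely many values.

The map $\mathrm{Dec}$ runs the program and returns the member of $H$ nearest to its output on $n_0$ further points. On a malformed message it returns a fixed concept. It uses $O(5^Jn_0)$ points. Since $5^{10}<\Lambda$ and $\Lambda^{J-1}<1/\epsilon$, this is $O(d\epsilon^{-2.1})$.

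Bob is never told the scale at which a step operates. This keeps the number of bits independent of $\epsilon$.

### 4.2 Alice's lists

Fix $Q$ and $c$, and write $\rho$ for $\rho_Q$. In the rest of this section, all points are taken from the finite support of $Q$. In particular, all the maxima below are attained.

Alice builds lists from the finest scale to the coarsest. Let $B_J$ and $B_{J+1}$ be empty. For $j=J-1,\dots,0$, let $B_j$ be a **longest** list such that

- $B_{j+2}$ is a prefix of $B_j$, and
- some $B_j$-cube $P$ has $\rho(P,c)\le4R_j$.

The list $B_{j+2}$ itself qualifies, and (1) bounds the length, so $B_j$ exists. There are two interleaved chains of lists, one for each parity of $j$.

Let $k_j=|B_j|-|B_{j+2}|$, and call $j$ *active* if $k_j\ge1$. The sum telescopes along each chain:
$$K:=\sum_{j<J}k_j=|B_0|+|B_1|\le2C_0^2d/\gamma^2. \tag{3}$$

For $j<J$, let $\mathcal F_j$ be the set of $B_{j+2}$-cubes within distance $4R_j$ of $c$. Let $P_j^*$ be a $B_{j+2}$-cube nearest to $c$. Then $\rho(P_j^*,c)\le4R_{j+2}$, so $P_j^*\in\mathcal F_j$.

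The next lemma says that $k_j$ acts as the dimension of $\mathcal F_j$.

**Lemma 5** *(Gluing) Let $k=k_j+1$. For any points $x_1,\dots,x_k$ and uniform $\xi\in\{-1,+1\}^k$,*
$$E_\xi\max_{P\in\mathcal F_j}\sum_i\xi_i\bar P(x_i)<\gamma k .$$

*Proof.* Suppose not. For each $\xi$, let $P^\xi=(h^\xi_\tau)$ attain the maximum. Write $B_{j+2}=(b_1,b_2,\dots)$, and consider the family $(h^\xi_\tau)$ indexed by pairs $(\tau,\xi)$. It satisfies
$$E_{\tau,\xi}\Big[\sum_i\tau_ih^\xi_\tau(b_i)+\sum_i\xi_ih^\xi_\tau(x_i)\Big]\ge\gamma|B_{j+2}|+\gamma k .$$
It is therefore a cube for the list $B_{j+2}$ followed by $x_1,\dots,x_k$. Its distance from $c$ is $E_\xi\,\rho(P^\xi,c)\le4R_j$. This list is longer than $B_j$, a contradiction. □

**Lemma 6** *(Few labels suffice) Let $q$ be a distribution on the support of $Q$ with $\rho_q(P_j^*,c)\le\gamma/2$. There is a list $Z$ of $k_j+1$ examples such that $P_j^*$ fits $Z$, and every $P\in\mathcal F_j$ that fits $Z$ has $\rho_q(P,c)\le4\gamma$.*

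*Proof.* Let $k=k_j+1$, draw $Z=(x_1,\dots,x_k)\sim q^k$, and define
$$\Phi(Z)=\max_{P\in\mathcal F_j}\big(\rho_q(P,c)-\rho_Z(P,c)\big),\qquad a(Z)=\rho_Z(P_j^*,c).$$
The standard symmetrization inequality gives
$$E\,\Phi(Z)\le\frac2k\,E_{Z,\xi}\max_{P\in\mathcal F_j}\sum_i\xi_i\,\frac{1-c(x_i)\bar P(x_i)}2 .$$
The term $\sum_i\xi_i$ has mean zero, and the signs $-\xi_ic(x_i)$ are uniform. So the right side is at most $\gamma$ by Lemma 5.

Since $E\,a(Z)\le\gamma/2$, some $Z$ has $\Phi(Z)+2a(Z)\le2\gamma$. Taking $P=P_j^*$ shows that $\Phi(Z)\ge-a(Z)$. Hence $a(Z)\le2\gamma$, and $P_j^*$ fits $Z$. Also $\Phi(Z)\le2\gamma$, which gives the second claim. □

### 4.3 Alice's program

*Proof of Theorem 2.* Say that a program *reaches* $j$ if, when Bob draws from $Q$, its output $g$ satisfies $\rho(g,c)\le R_j$ with probability at least $0.99$. The empty program reaches $0$. Given a program that reaches $j<J$, we append one step with $B=B_{j+2}$ so as to reach a larger index.

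Call a trial of the new step *good* if its function $g$ has $\rho(g,c)\le R_j$ and its sample $U'$ satisfies the conclusion of (F2) for $g$ with $\eta=\epsilon/2$. The trials are independent, and each is good with probability at least $0.98$. Hence
$$\Pr(\text{two or more trials are not good})\le\tbinom52(0.02)^2=0.004. \tag{4}$$

We always choose $Z_t$ so that $P_j^*$ fits it. The cube $P$ selected in a good trial then has $\rho(P,g)\le\rho(P_j^*,g)+\epsilon$. By the triangle inequality and $\epsilon<R_j$,
$$\rho(P,c)\le\rho(P_j^*,c)+2R_j+\epsilon\le4R_j .$$
So **a good trial selects a member of $\mathcal F_j$**.

*Case 1: $j$ is not active.* Take all five lists $Z_t$ empty. Lemma 5 with $k=1$ says that
$$|\bar P(x)-\bar P_j^*(x)|<2\gamma$$
for every point $x$ and every $P\in\mathcal F_j$. The vote of such a $P$ can therefore be wrong only on the set
$$W=\{x:c(x)\bar P_j^*(x)<2\gamma\}.$$
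At each point of $W$, more than a third of the family $P_j^*$ is wrong. Thus $Q(W)\le3\rho(P_j^*,c)$. The set $W$ is the same in all trials, so by (4) the new program has error at most $3\rho(P_j^*,c)$ with probability at least $0.996$.

Let $i>j$ be the least active index with the same parity as $j$. Then $B_{j+2}=B_i$, so
$$3\rho(P_j^*,c)\le12R_i\le R_{i-1}.$$
The new program reaches $i-1>j$. If there is no such $i$, then $B_{j+2}$ is empty and $\rho(P_j^*,c)=0$, so the new program reaches $J$.

*Case 2: $j$ is active.* We choose $Z_1,\dots,Z_5$ in order, so that different trials tend to err in different places. Once $Z_s$ is chosen, the distribution of trial $s$ is determined, and we can define
$$e_s(x)=\Pr\big(\text{trial $s$ is good and }v_s(x)\ne c(x)\big).$$
By (2), $E_Q\,e_s\le8R_j$. To choose $Z_t$, put
$$w_t(x)=R_j+\sum_{s<t}e_s(x),\qquad q_t(x)=\frac{w_t(x)Q(x)}{E_Q\,w_t}.$$
We have $w_t\le5$ and $R_j\le E_Q\,w_t\le33R_j$. Consequently
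$$\rho_{q_t}(P_j^*,c)\le\frac{5\cdot4R_{j+2}}{R_j}=\frac\gamma2 .$$
Let $Z_t$ be the list that Lemma 6 provides for $q_t$. By that lemma and (2), trial $t$ has $\rho_{q_t}(v_t,c)\le8\gamma$ whenever it is good. Hence
$$\sum_{s<t}E_Q[e_se_t]\le E_Q[w_te_t]\le8\gamma\cdot33R_j=264\gamma R_j .$$

Let $Y$ be the $Q$-measure of the points at which at least two good trials are wrong. By independence of the trials,
$$EY\le\sum_{t=2}^5\sum_{s<t}E_Q[e_se_t]\le1056\gamma R_j<0.005\,R_{j+1}.$$
Markov's inequality gives $\Pr(Y>R_{j+1})\le0.005$. If at least four trials are good, the majority can be wrong only where two good trials are wrong. Together with (4), this shows that the new program reaches $j+1$.

*Accuracy.* The index increases with every step, so some program of at most $J$ steps reaches $J$. With probability at least $0.98$, its output $g$ has $\rho(g,c)\le\epsilon$ and the final sample of $\mathrm{Dec}$ is accurate to within $\epsilon/2$. The returned concept $h$ then has $\rho(h,g)\le\rho(c,g)+\epsilon$, so $\rho(h,c)\le3\epsilon$.

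*Size.* There are at most $K$ active indices, and each starts at most one step of Case 2. Each step of Case 1, except possibly the last, ends just before a different active index. So there are at most $2K+1$ steps.

Alice lists $B_0$, $B_1$ and the lists $Z_t$ of all the steps. The number of examples is at most
$$K+\sum_{j\text{ active}}5(k_j+1)\le11K .$$
She writes $|B_0|$, $|B_1|$ and the number of steps in unary. Each step uses a prefix of $B_0$ or $B_1$, and successive prefixes of the same list never get longer. For each step she sends:

- one bit naming the list;
- the decrease in its prefix length, in unary;
- the common length of $Z_1,\dots,Z_5$, in unary.

This takes $O(K+1)$ bits. By (3), the message has size $O(d)$. □

## 5 Lower bound

When the players share their data, no examples need to be sent. One might expect an independent sample to be nearly as useful, since both players can estimate all distances between concepts. This is false, even if we make the game easier for them.

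**Theorem 7** *(Examples are necessary) For every $d\ge1$ there is a countable class of VC dimension at most $2d$ with the following property. Suppose that Alice knows $c$ and has $m$ draws from $D$, that Bob knows $D$ exactly, and that they share a random string. Suppose that Alice sends at most $k\le d$ of her labeled examples and at most $b$ bits. Then for all finite $m$ and $b$, all strategies and all $\zeta>0$, there are $D$ and $c$ for which Bob's output $h$, which need not belong to the class, satisfies*
$$E\,\rho_D(h,c)\ge\frac12\Big(1-\frac kd\Big)-\zeta .$$

For this class, the guarantee of Theorem 1 with $\epsilon+\delta<1/(2d)$ therefore requires at least $d$ examples.

Each of $d$ components will contain a positive path and a decoy path through a layered graph. If the players could agree on one layer that carries data, a single bit would distinguish the two paths. We use Ramsey's theorem to prevent such agreement, as in the lower bounds for thresholds in [2, 17].

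### 5.1 The class

Take integers $r$ and $s$, a prime $p\ge rs$, and disjoint sets $\Sigma_1,\dots,\Sigma_{r-1}\subset\mathbb F_p$ of size $s$. Let $V=\mathbb F_p^{2r}$ and $\phi(z)=(1,z,\dots,z^{2r-1})$. A *path* is a sequence $a_1,\dots,a_r\in V$ with
$$a_{t+1}-a_t=y_t\,\phi(z_t),\qquad y_t\in\mathbb F_p,\quad z_t\in\Sigma_t .$$
We call $t$ the *layer*. In a random path, $a_1$ and all the $y_t,z_t$ are independent and uniform. These increments are a version of the small-bias construction of [1].

**Lemma 8** *(Paths)*

*(a) Two paths that agree at two layers agree at every layer in between.*

*(b) Let $t<r$, and let $G$ be a mean-zero function of the layers up to $t$ of two independent random paths. Then*
$$\big\|E[G\mid\text{layers after }t]\big\|_2\le(2r/s)\,\|G\|_2 .$$

*Proof.* (a) Between the two layers, the increments of the two paths have equal sums. At most $2r$ distinct vectors $\phi(z)$ occur, and these are linearly independent by the Vandermonde determinant. Since the sets $\Sigma_t$ are disjoint, the increments agree layer by layer.

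(b) The pair of paths is a random walk on the group $V^2$ with a uniform start. Its state at any layer is independent of all the increments. Conditioning $G$ on the layers from $t$ onward thus gives a mean-zero function of the state at $t$, of norm at most $\|G\|_2$. Conditioning further on the layers after $t$ convolves this function with the law of one increment.

For nonzero $u\in V$,
$$E\exp\big(2\pi\mathrm i\,y_t\langle u,\phi(z_t)\rangle/p\big)=\Pr\big(\langle u,\phi(z_t)\rangle=0\big)\le2r/s,$$
because a nonzero polynomial of degree below $2r$ has fewer than $2r$ roots. The convolution therefore multiplies each nontrivial Fourier coefficient on $V^2$ by a factor of modulus at most $2r/s$. Apply Parseval's identity. □

The domain is $[d]\times[r]\times V$, and we call the first coordinate the *component*. A concept consists of $d$ paths $a^1,\dots,a^d$, and is positive exactly on the points $(i,t,a^i_t)$.

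No three points in one component are shattered. If all three can be positive, they lie on one path in distinct layers. By (a), making the outer two positive then forces the middle one to be positive. So the VC dimension is at most $2d$.

The class of Theorem 7 is the disjoint union of these classes over all $r,s,p$, with each concept negative outside its own piece. A shattered set must lie in one piece, so the same bound holds.

### 5.2 Hiding the layers

A *pattern* is a list of $m$ triples, each consisting of a component, a layer and a side (positive or decoy).

**Lemma 9** *(Ramsey step) Given $d,m,L$ and $\theta>0$, there is $r$ with the following property. For each component $i$ and pattern $I$, let $w^i_I$ be nonnegative weights on $[r]$ of total at most one. Then there is $T\subset[r]$ of size $d(L+1)$ such that*
$$\sum_{u\le t<v}w^i_I(t)<2\theta$$
*whenever $u<v$ and all layers of $I$ belong to $T$, and no layer of $I$ lies in $[u,v]$.*

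*Proof.* Color each set $Y\subset[r]$ of size at most $m+2$ by the values $\lfloor w^i_I([u,v))/\theta\rfloor$. Here $i$ ranges over components, $I$ over patterns with layers in $Y$, and $u<v$ over $Y$. The values are indexed using ranks within $Y$, so the number of colors is bounded independently of $r$.

By Ramsey's theorem [10], for large $r$ there is a set $T^+$ of size $2d(L+1)$ in which the color of such a subset depends only on its size. Let $T$ consist of every second element of $T^+$.

Given $I,u,v$ as in the statement, choose $u'\in T^+$ with $u<u'<v$. The intervals $[u,u')$, $[u',v)$ and $[u,v)$ have the same position relative to the layers of $I$. Their weights therefore differ by less than $\theta$. The third weight is the sum of the first two, so each of the first two is below $\theta$. □

*Proof of Theorem 7.* Alice's *choice* is a list of at most $k$ positions in her sample together with a bit string. There are at most $M=(m+1)^d2^{b+1}$ choices. Choose $L$ and $\theta$ so that
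$$\kappa:=\sqrt{4m/L+4(m+1)\theta}\le\frac{\zeta}{2\sqrt M}.$$
Take $r$ from Lemma 9. Then choose $s$ and $p$ so that $\lambda:=2r/s\le\zeta/(2M)$ and $1/|V|\le\zeta/2$. We work in this piece of the class, and include all of the players' randomness in the shared string $\omega$.

*The weights.* Draw independent random paths $a^i$ and $\tilde a^i$ for each component. The target is given by the paths $a^i$, and the $\tilde a^i$ are the decoys. A pattern $I$ and the paths determine a sample for Alice. Let $f_{I,\psi}$ be the indicator that she makes choice $\psi$ on this sample. It is a function of $\omega$ and the paths, and all norms below are $L^2$ norms over these variables.

For $1\le t\le r+1$, let $E^i_t$ denote conditional expectation given $\omega$, the paths of all components other than $i$, and the layers from $t$ onward in component $i$. The operators $\Delta^i_t=E^i_t-E^i_{t+1}$ are mutually orthogonal projections. Define
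$$w^i_I(t)=\sum_\psi\|\Delta^i_tf_{I,\psi}\|^2 .$$
These weights total at most $\sum_\psi\|f_{I,\psi}\|^2=1$. Let $T$ be the set given by Lemma 9.

*The distribution.* Split $T$ into $d$ consecutive blocks of size $L+1$, and let $T_i$ be block $i$ without its last element. The distribution $D$ picks a uniform component $i$, a uniform $t\in T_i$, and one of $(i,t,a^i_t)$ and $(i,t,\tilde a^i_t)$ by a fair coin. Alice's pattern $I$ is independent of $\omega$ and the paths.

*Alice's choice.* Fix a component $i$, with block $u_1<\dots<u_{L+1}$. For $\ell\le L$, let
$$\Pi_\ell=\sum_{u_\ell\le t<u_{\ell+1}}\Delta^i_t,\qquad \Pi=\sum_{\ell\le L}\Pi_\ell .$$
Condition on all of $I$ except the layers of its entries in component $i$. Those layers remain independent and uniform in $T_i$. Write $E_I$ for the average over them, and put $\bar f_\psi=E_If_{I,\psi}$.

Say that $I$ *touches* $\ell$ if $u_\ell$ or $u_{\ell+1}$ is one of its layers. This has probability at most $2m/L$. The untouched indices form at most $m+1$ runs, and each run has weight below $2\theta$ by Lemma 9. Splitting the average according to whether $\ell$ is touched, and applying Cauchy–Schwarz, gives
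$$\|\Pi_\ell\bar f_\psi\|^2\le\frac{4m}L\,E_I\|\Pi_\ell f_{I,\psi}\|^2+2E_I\big[\mathbf 1_{\ell\text{ untouched}}\,\|\Pi_\ell f_{I,\psi}\|^2\big].$$
Summing over $\ell$ and $\psi$, we get
$$\sum_\psi\|\Pi\bar f_\psi\|^2\le\kappa^2. \tag{5}$$

*Bob's advantage.* Define the advantage of $h$ on component $i$ as
$$G^i=\frac1{2L}\sum_{t\in T_i}\big(h(i,t,a^i_t)-h(i,t,\tilde a^i_t)\big)\in[-1,1].$$
Consider a choice $\psi$ that sends no example from component $i$. Under our conditioning, its message is determined by the paths of the other components. Let $G_\psi$ be the advantage of Bob's response to this message. It does not depend on the layers averaged in $E_I$. It depends on the paths of component $i$ only through their layers in $T_i$.

Exchanging $a^i$ and $\tilde a^i$ preserves both $D$ and this message, and so negates $G_\psi$. Thus $G_\psi$ has mean zero given $\omega$ and the other components. By Lemma 8(b),
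$$G_\psi=\Pi G_\psi+E^i_{u_{L+1}}G_\psi,\qquad\|E^i_{u_{L+1}}G_\psi\|\le\lambda .$$
By (5), the total contribution of these choices to $EG^i$ is
$$\sum_\psi\langle\bar f_\psi,G_\psi\rangle\le\sum_\psi\big(\|\Pi\bar f_\psi\|+\lambda\big)\le\sqrt M\,\kappa+M\lambda\le\zeta .$$
Removing the conditioning, we obtain
$$EG^i\le\Pr(\text{Alice sends an example from component }i)+\zeta .$$
These probabilities sum to at most $k$ over all components.

The decoy at layer $t$ is negative unless $\tilde a^i_t=a^i_t$, which has probability $1/|V|$. So the expected error on component $i$ is at least $\frac12-\frac12EG^i-1/|V|$. Averaging over $i$ gives expected error at least $\frac12(1-k/d)-\zeta$. Some fixed choice of the paths has expected error at least this large, and it determines $D$ and $c$. □

## 6 Comparison to standard schemes

The table lists message sizes for classes of dimension $d$.

| What Bob has | Examples | Bits | Source |
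|---|---|---|---|
| Alice's $m$ unlabeled points | none | $O(d\log m)$ | [5] |
| $D$, which Alice also knows exactly | none | $O(d\log(1/\epsilon))$ | covers [3, 7] |
| An independent unlabeled sample | $O(d)$, ordered | $O(d)$ | Theorem 1 |
| $D$, which Alice can only sample | $\Omega(d)$ for some classes | any finite budget | Theorem 7 |
| No data | $\tilde O(d^2)$ | $\tilde O(d^2)$ | [6, 13] |

A classical compression scheme also works in our game, since Bob can ignore his sample. As far as we know, this gave the best previous bound that is independent of $\epsilon$. Theorem 1 improves it from quadratic to linear.

The difference is larger when Bob's output must belong to $H$. Classical schemes with this property can require exponential size [23], while ours has it at linear size.

Our messages are ordered lists. If the examples must be sent as a set, Alice can describe the list with $O(d\log d)$ further bits. The number of examples remains $O(d)$.

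## 7 Discussion

The results settle three points about label compression on fresh data.

1. **Shared data matters.** For some VC classes, no finite budget of bits can replace the common unlabeled sample in the PAC-MDL game.
2. **Its value is $\Theta(d)$ examples.** Sharing $O(d)$ well-chosen examples lets a message be decoded on fresh data, at any prescribed accuracy. In the worst case this order is necessary.
3. **Dimension need only be paid for once.** When the decoder can estimate distances between hypotheses, the costs of boosting at all scales add up to $O(d)$.

Theorem 1 does not prove the classical sample compression conjecture, in which Bob has no data and must recover every label of an arbitrary sample. Our constant is also very large, and neither player is computationally efficient.

The decoder uses its unlabeled data for one purpose only, which is to find the cube or concept nearest to its current guess. Whether a few further examples from Alice could guide that search instead is an open question.
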